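# SMALL-ENSEMBLE SCORE MATCHING FILTERS FOR LINEAR GAUSSIAN SYSTEMS WITH AN ARBITRARY LINEAR MODEL OF THE PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a linear Gaussian system of dimension $n$ whose forecast precision matrices lie in the span of $r$ given design matrices. Assume that the model noise makes up a fixed fraction of the forecast covariance and that this covariance has bounded condition number. Then a score matching filter with perturbed observations and fixed complex weights needs only $N\ge Cd\log(2nT)$ members for $T$ steps, where $d$ generalizes the degree of a graph. Outside an event of probability $e^{-N/(Cd)}$, its mean square distance from the Kalman analysis, in the analysis precision norm, is $O(r/N)$ at every step. Neither the dynamics nor the design matrices have to be local. A small misspecification is allowed, and a likelihood version needs no bound on the condition number. The order $r/N$ is optimal when the forecast distribution is known only through $N$ draws. Equal weights can require $N$ of order at least $\sqrt n$, and Gaussian resampling can lose accuracy after $O(\log N)$ steps.

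*2020 Mathematics Subject Classification.* 62M20, 62H12, 60B20.

*Key words and phrases.* Ensemble filter, score matching, linear concentration model, ensemble size, long-time accuracy.

## 1. Introduction.

An ensemble filter with far fewer members than state variables has to regularize the forecast covariance. For Markov random fields, it is natural to write the precision matrix as a linear combination of design matrices [2, 23]. Score matching [11] finds the coefficients from one linear system [8]. Turčičová, Mandel and Eben [22] built several filters on this estimator. For the filter with Gaussian resampling, they proved consistency at a fixed time and dimension, assuming that the forecast precision matrices lie in the span of the design matrices. They left the convergence of the filter with perturbed observations open, and they noted that the estimate may be indefinite. The practical question behind these results is how many members a given set of design matrices requires over a long run.

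The existing theory concerns mostly the covariance. Large-ensemble convergence was proved in [13, 16], and the time-uniform bounds in [6] need at least as many members as state variables. A single localized update is analyzed in [1]. Tong [20] obtained a logarithmic ensemble size for banded dynamics, assuming that the ensemble covariance keeps a stable localized structure. Cheng, Sanz-Alonso and Waniorek [5] proved time-uniform accuracy for perfect models. Their ensemble size is governed by the effective rank and the unstable dimension, or is logarithmic when the system consists of weakly coupled blocks. Other filters based on the precision matrix are developed in [7, 15, 17]. We know of no published small-ensemble guarantee over long times for a general linear precision model.

In this paper, we give such a guarantee for linear Gaussian systems. The relevant parameter is the norm of $\sum_kB_k^2$, where $B_k$ is an orthonormal basis of the model. Suppose that the model is correct or nearly so, that the exact filter has bounded memory, and that the forecast covariance has bounded condition number. Then an ensemble size proportional to this parameter (or to one, if that is larger) times $\log(2nT)$ suffices. No sparsity, spatial decay or stability of the dynamics is required. The condition number can be left unrestricted if the likelihood equation replaces score matching.

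The difficulty lies in the cycling. The estimate changes the ensemble from which the next estimate is computed. We can control this feedback in the Frobenius norm, in which the sampling error is large. The stability of the filter, however, depends on the operator norm. A Gaussian inequality converts the first kind of control into the second, but only for quantities with mean zero. We therefore use complex weights, under which the first $N$ Taylor terms of the error of the whole run have mean zero, and we bound logarithmically many of these terms, or more, uniformly in time.

High-order bias reduction is well known in static estimation [4, 12, 14], and complex noise was used for this purpose in [18]. Our weights come from the zeros of the truncated exponential series [19]; such numbers also serve as complex time steps [9]. Our contribution is the analysis of the cycled filter.

Section 2 introduces the estimators and the weights, and Section 3 collects Gaussian inequalities. The filter and the main theorem are in Section 4. Section 5 gives lower bounds and shows that Gaussian resampling can be unstable. Section 6 discusses what remains open.

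## 2. Estimation in a linear model of the precision matrix.

**2.1. Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The transpose $A^\top$ involves no conjugation, and $A^*$ is the adjoint. The model $L$ is the real span of linearly independent symmetric $n\times n$ matrices $A_1,\dots,A_r$, and $L^{\mathbb C}$ is their complex span. Constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise.

**2.2. Degree of a model.** For a positive definite $Q$, let $B_1,\dots,B_r$ be a Frobenius orthonormal basis of $L_Q=Q^{-1/2}LQ^{-1/2}$. Let $G_Q=\sum_kg_kB_k$ with independent standard normal $g_k$. We call
$$\Delta(L,Q)=\Big\|\sum_kB_k^2\Big\|=\max_{|v|=1}\mathbb E|G_Qv|^2 \tag{1}$$
the degree of $L$ at $Q$. It increases with $L$, and $r/n\le\Delta(L,Q)\le(n+1)/2$.

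**Lemma 2.1.** *If $b^{-1}Q\preceq Q'\preceq bQ$, then $\Delta(L,Q')\le b^4\Delta(L,Q)$. In particular, $\Delta(L,Q)\le\operatorname{cond}(Q)^2\Delta(L,I)$.*

*Proof.* Put $O=Q'^{-1/2}Q^{1/2}$. The map $B\mapsto OBO^\top$ takes $L_Q$ onto $L_{Q'}$ and has singular values at least $1/b$. Hence the covariance of $G_{Q'}$ is dominated by that of $bOG_QO^\top$. Use (1) and $\|O\|^2\le b$. The last claim follows by scaling $Q$. ∎

If $L$ consists of all symmetric matrices supported on the diagonal and the edges of a graph of maximal degree $g$, then $\Delta(L,I)=1+g/2$. Submodels, such as spline expansions of the entries, have no larger degree. For the Kronecker sums $A\otimes I+I\otimes A'$ on a square grid, $\Delta(L,I)\le2$, although each node has about $2\sqrt n$ neighbours.

The degree can stay bounded when the condition number does not. Let $L$ be spanned by the matrices $b_eb_e^\top$, where $b_e$ is the difference vector of an edge, or the coordinate vector of a boundary node, in a graph of bounded degree. Let $Q=\sum\beta_eb_eb_e^\top\succ0$ be a diffusion operator with $1\le\beta_e\le C$, and put $\tilde b_e=Q^{-1/2}b_e$. Since $\|Q\|\le C$, we have $\|\sum\alpha_e\tilde b_e\tilde b_e^\top\|_F\ge c|\alpha|$. Also $\sum(\tilde b_e\tilde b_e^\top)^2\preceq I$. Thus $\Delta(L,Q)$ is bounded independently of the mesh.

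**2.3. Estimating equations.** Given a complex symmetric $S$, we define $\hat Q\in L^{\mathbb C}$ in one of two ways. *Version SM* is the score matching equation
$$\operatorname{tr}\big(A_k(\hat QS-I)\big)=0,\qquad k=1,\dots,r. \tag{2}$$
For $\hat Q=\sum\beta_kA_k$, this is the linear system $[\operatorname{tr}(SA_kA_l)]\beta=[\operatorname{tr}A_k]$ of [22]. *Version ML* is the likelihood equation
$$\operatorname{tr}\big(A_k(S-\hat Q^{-1})\big)=0,\quad k=1,\dots,r,\qquad -\operatorname{Re}\hat Q\prec\operatorname{Im}\hat Q\prec\operatorname{Re}\hat Q. \tag{3}$$
An estimate is well defined if its equation has exactly one solution.

**Lemma 2.2.** *Problem (3) has at most one solution.*

*Proof.* Let $Q,Q'$ be solutions and $E=Q-Q'$. Simultaneous diagonalization of the real and imaginary parts gives $Q^{-1}=\sum\lambda_jx_jx_j^\top$, with a real basis $x_j$ and $|\arg\lambda_j|<\pi/4$, and similarly for $Q'$. Then
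$$0=\operatorname{tr}\big(E^*(Q'^{-1}-Q^{-1})\big)=\operatorname{tr}(E^*Q^{-1}EQ'^{-1})=\sum_{j,l}\lambda_j\lambda_l'\,|x_j^\top Ex_l'|^2.$$
Each $\lambda_j\lambda'_l$ has positive real part, so $E=0$. ∎

**2.4. Motivation.** With the ordinary sample covariance, a small degree is not enough.

**Proposition 2.3.** *For odd $n\ge3$, there is a model $L\ni I$ with $\Delta(L,I)\le1$ and the following property. Let $S=N^{-1}\sum X_iX_i^\top$ for a sample from $\mathcal N(0,I)$, with $5\le N=o(\sqrt n)$. Then the solution of (2) has a negative eigenvalue with probability tending to one.*

*Proof.* Let $n=2m+1$. Take the matrices $\operatorname{diag}(a,uI_m,v_1,\dots,v_m)$ with
$$a-(1+\sqrt m)u+m^{-1/2}\sum_jv_j=0.$$
They are diagonal, so $\Delta(L,I)\le1$. Let $s_0,s_u,s_j$ be the corresponding sample variances, with $s_u$ pooled over its block. Equation (2) minimizes $\frac12\operatorname{tr}(QSQ)-\operatorname{tr}Q$ on $L$. A Lagrange multiplier gives $\hat a=(1-\lambda)/s_0$, where
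$$\lambda=\frac{s_0^{-1}-(1+\sqrt m)s_u^{-1}+m^{-1/2}\sum_js_j^{-1}}{s_0^{-1}+(1+\sqrt m)^2(ms_u)^{-1}+m^{-1}\sum_js_j^{-1}}.$$
The $s_j^{-1}$ are independent, with mean $N/(N-2)$ and bounded variance, and $s_u=1+O_P(m^{-1/2})$. The numerator is therefore $2\sqrt m/(N-2)+O_P(1)$, while the denominator is positive and $O_P(1)$. Hence $\lambda\to\infty$ in probability. ∎

Centering the sample only replaces $N$ by $N-1$, and rescaling $S$ does not change the sign of $\hat a$.

**2.5. Complex weights.** Define $w_1,\dots,w_N\in\mathbb C$ by
$$\prod_{i=1}^N(1+w_ix)=\sum_{j=0}^N\frac{x^j}{j!},\qquad w=\operatorname{diag}(w_1,\dots,w_N). \tag{4}$$

**Lemma 2.4.** *We have $\sum w_i=1$ and $|w_i|\le4/N$. If $\zeta_1,\dots,\zeta_N$ are independent, identically distributed, centered random vectors with all moments, then $\mathbb Ef(\sum w_i\zeta_i)=0$ for every homogeneous complex polynomial $f$ of degree $1\le k\le N$.*

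*Proof.* The logarithm of (4) is $x+O(x^{N+1})$. Thus $\sum w_i=1$, and $\sum w_i^j=0$ for $2\le j\le N$. Further,
$$e^{-x}\sum_{j\le N}\frac{x^j}{j!}=1-\frac1{N!}\int_0^xs^Ne^{-s}ds.$$
For $|x|\le N/4$, the last term has modulus at most $(e^{5/4}/4)^{N+1}<1$. So (4) has no zero in this disc.

For a linear form $\ell$, the $j$-th cumulant of $\ell(\sum w_i\zeta_i)$ is $\sum w_i^j$ times that of $\ell(\zeta_1)$. The first $N$ cumulants vanish, and hence so do the first $N$ moments. The powers $\ell^k$ span the homogeneous polynomials of degree $k$. ∎

## 3. Inequalities for Gaussian ensembles.

Consider a space $\mathcal L$ of real symmetric matrices with an orthonormal basis $B_k$ such that $\|\sum B_k^2\|\le d$, where $d\ge1$. Let $G=\sum g_kB_k$ and $\Pi(A)=\sum\operatorname{tr}(B_kA)B_k$. Note that $\Pi(A^\top)=\Pi(A)$. For $V\in\mathbb C^{n\times N}$, define the column and row seminorms
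$$|V|_{\rm c}=\max_{E\in\mathcal L^{\mathbb C},\,\|E\|_F=1}\frac{\|EV\|_F}{\sqrt N},\qquad |V|_{\rm r}=\frac{\big\|\sum_kB_kVV^*B_k\big\|^{1/2}}{\sqrt{Nd}}. \tag{5}$$
For symmetric $E$, we have $\operatorname{tr}(EXwV^\top)=\sum_iw_i(EV_i)^\top X_i$, where $V_i,X_i$ are columns. Thus, for $E\in\mathcal L^{\mathbb C}$ and $X\in\mathbb C^{n\times N}$,
$$\|EV\|_F\le\sqrt N\,|V|_{\rm c}\|E\|_F,\qquad\|\Pi(XwV^\top)\|_F\le\frac4{\sqrt N}\|X\|_F|V|_{\rm c}. \tag{6}$$

**Lemma 3.1 (Maurey and Pisier, [24, Theorem 2.2]).** *Let $\xi,\xi'$ be independent standard Gaussian vectors. Let $f$ be a polynomial map into a finite-dimensional space with a seminorm $\nu$, such that $\mathbb Ef(\xi)=0$. Then, for $q\ge1$,*
$$\|\nu(f(\xi))\|_q\le\tfrac\pi2\,\|\nu(\nabla f(\xi)\xi')\|_q. \tag{7}$$

The expectation of a convex function of a centered Gaussian vector increases with its covariance. If $f$ has values in $\mathcal L$, conditioning on $\xi$ therefore gives
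$$\|\nu(f)\|_q\le\tfrac\pi2\,\|\nu(G)\|_q\,\big\|\,\|\nabla f\|\,\big\|_q. \tag{8}$$
Here and below, $\|\nabla f\|$ is the operator norm between Euclidean (Frobenius) norms. The same holds with any Euclidean space in place of $\mathcal L$. Complex values are handled through their real and imaginary parts, at the cost of a factor two.

**Lemma 3.2.** *Let $\mathcal L,\mathcal L'$ be two spaces as above, $p\ge3\log(2n)$, and $N\ge dp$. A prime on $\Pi$ or on a seminorm refers to $\mathcal L'$. Let $\Xi$ be a standard Gaussian matrix with $N$ columns, and let $U,\tilde U$ be real matrices with $n$ rows and norm at most one.*

*(a) $\|\,\|G\|\,\|_p\le C\sqrt{dp}$. For fixed complex $\Theta$ and $V$,*
$$\big\|\,|\Theta GV|'_{\rm c}\big\|_p\le C\sqrt{dp}\,\|\Theta\|\,(|V|_{\rm c}+|V|_{\rm r}).$$

*(b) $\big\|\,|U\Xi|_{\rm c}+|U\Xi|_{\rm r}\big\|_p\le C$.*

*(c) For real $\Theta$, the operator $E\mapsto\Pi'\big(\Theta EU(\Xi w\Xi^\top-I)\tilde U^\top\big)$ on $\mathcal L^{\mathbb C}$ has a norm bounded in $L^p$ by $C\|\Theta\|\sqrt{dp/N}$.*

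The proof is in Appendix A.

## 4. Filtering.

**4.1. State space model.** For $t\le T$, consider
$$X_{t+1}=M_tX_t+e_t^X,\qquad Y_t=H_tX_t+e_t^Y, \tag{9}$$
with independent $X_1\sim\mathcal N(\mu_1,\Sigma_1)$, $e_t^X\sim\mathcal N(0,\Psi_t)$ and $e_t^Y\sim\mathcal N(0,R_t)$, where $R_t\succ0$. Put $J_t=H_t^\top R_t^{-1}H_t$. We assume that the Kalman forecast covariances are invertible. Their inverses are denoted by $Q_t$, and the Kalman analysis means by $\mu_t^a$.

**4.2. The weighted score matching filter.** We modify [22, Algorithm 2] by weighting the sample covariance. The ensemble consists of anomalies, and the state estimate is carried separately.

**Algorithm 1.** Put $m_1=\mu_1$, and draw the $N$ columns of $Z_1$ from $\mathcal N(0,\Sigma_1)$. For $t\ge1$:

1. **Estimation step:** Compute $\hat Q_t$ from (2), or from (3), with $S=Z_twZ_t^\top$.
2. **Analysis step:** Draw the columns of $u_t$ from $\mathcal N(0,J_t)$, as $H_t^\top R_t^{-1}$ times simulated observation errors. Solve
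$$(\hat Q_t+J_t)Z_t^a=\hat Q_tZ_t+u_t,\qquad(\operatorname{Re}\hat Q_t+J_t)m_t^a=(\operatorname{Re}\hat Q_t)m_t+H_t^\top R_t^{-1}Y_t. \tag{10}$$
3. **Forecast step:** Put $m_{t+1}=M_tm_t^a$ and $Z_{t+1}=M_tZ_t^a+v_t$, with the columns of $v_t$ drawn from $\mathcal N(0,\Psi_t)$.

All draws are real and independent. Each step applies $M_t$ to at most $2N+1$ real vectors and needs no adjoint model.

The *limit filter* uses the exact covariance in place of $S$. It starts from $\bar\Sigma_1=\Sigma_1$, computes $\bar Q_t$ from $S=\bar\Sigma_t$, and sets
$$P_t=(\bar Q_t+J_t)^{-1},\qquad\bar\Sigma_{t+1}=M_tP_t(\bar Q_t\bar\Sigma_t\bar Q_t+J_t)P_tM_t^\top+\Psi_t. \tag{11}$$
Its analysis mean is $\bar m_t^a$. If all $Q_t$ lie in $L$, it is the Kalman filter. Define
$$\Phi_{t+1,t}=\bar Q_{t+1}^{1/2}M_tP_t\bar Q_t^{1/2},\qquad\Phi_{t,s}=\Phi_{t,t-1}\cdots\Phi_{s+1,s},\qquad\Phi_{t,t}=I.$$

**Assumption 4.1.** The matrices $\bar Q_t$ are well defined and positive definite, and for all $t\le T$:

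(a) $\sum_{s\le t}\|\Phi_{t,s}\|\le\tau$;

(b) $\operatorname{cond}(\bar Q_t)\le\kappa$ in version SM, while in version ML nothing is required and we put $\kappa=1$;

(c) $\|\bar Q_t^{1/2}\bar\Sigma_t\bar Q_t^{1/2}-I\|\le\eta:=1/(8\kappa\tau^2)$.

**Remark 1.** Suppose that all $Q_t\in L$, as in [22, Theorem 4.1]. Then the left side of (c) is zero. If also $\Psi_t\succeq\gamma Q_{t+1}^{-1}$, then $P_tQ_tP_t\preceq P_t$ gives $\|\Phi_{t+1,t}\|^2\le1-\gamma$, so (a) holds with $\tau=2/\gamma$. Without model noise, (a) holds with $\tau=T$. The dynamics may be dense and unstable. For example, the forecast precision stays equal to $Q$ when $\Sigma_1=Q^{-1}$, $\Psi_t=\gamma Q^{-1}$ and $M_t=\sqrt{1-\gamma}\,Q^{-1/2}O_t(Q+J_t)^{1/2}$, with arbitrary orthogonal $O_t$.

**Theorem 4.2.** *Let Assumption 4.1 hold. Put $\Delta=\max_t\Delta(L,\bar Q_t)$, $d=\max(1,\Delta)$ and $G_t=G_{\bar Q_t}$. There is a constant $C$, bounded by a fixed power of $2\kappa\tau$, such that the following holds whenever*
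$$N\ge Cd\log(2nT).$$
*There is an event $\mathcal G$, determined by the draws of Algorithm 1, with $\mathbb P(\mathcal G)\ge1-e^{-N/(Cd)}$. On $\mathcal G$, the algorithm is well defined up to time $T$, and the relative errors*
$$\mathcal E_t=\bar Q_t^{-1/2}(\operatorname{Re}\hat Q_t)\bar Q_t^{-1/2}-I$$
*have norm at most $1/2$. In particular, every $\operatorname{Re}\hat Q_t$ is positive definite. Moreover:*

*(a) For every $t\le T$ and every seminorm $\nu$,*
$$\mathbb E\,1_{\mathcal G}\,\nu(\mathcal E_t)^2\le\frac CN\,\mathbb E\,\nu(G_t)^2.$$

*(b) With $\omega=\max_t\mathbb E\|G_t\|$ and $1\le u\le N/(Cd)$,*
$$\mathbb P\Big(\mathcal G,\ \max_{t\le T}\|\mathcal E_t\|>C\frac{\omega+\sqrt u}{\sqrt N}\Big)\le Te^{-u}.$$

*(c) For every $t\le T$, the difference $\delta_t=m_t^a-\bar m_t^a$ satisfies*
$$\mathbb E\,1_{\mathcal G}\,\delta_t^\top P_t^{-1}\delta_t\le C\frac rN,\qquad\mathbb E\,1_{\mathcal G}\,\delta_t\delta_t^\top\preceq C\frac\Delta NP_t.$$

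By Lemma 3.2(a), $\omega\le C\sqrt{d\log(2n)}$. When the model is correct, $P_t$ is the Kalman analysis covariance. Part (c) then says that, on $\mathcal G$, every linear functional of the state is estimated with relative excess variance $O(\Delta/N)$.

The hypotheses can also be stated through the Kalman filter alone.

**Corollary 1.** *Suppose that $\Psi_t\succeq\gamma Q_{t+1}^{-1}$ with $\gamma>0$ and, in version SM only, that $\operatorname{cond}(Q_t)\le\kappa$. Let*
$$\rho=\max_{t\le T}\min_{Q\in L}\|Q_t^{-1/2}QQ_t^{-1/2}-I\|_F,\qquad d=\max\big(1,\max_{t\le T}\Delta(L,Q_t)\big).$$
*There is $C=C(\gamma,\kappa)$ such that, if $\rho\le1/C$ and $N\ge Cd\log(2nT)$, then Algorithm 1 is well defined on an event $\mathcal G$ of probability at least $1-e^{-N/(Cd)}$, and*
$$\max_{t\le T}\ \mathbb E\,1_{\mathcal G}\,(m_t^a-\mu_t^a)^\top(Q_t+J_t)(m_t^a-\mu_t^a)\le C\Big(\frac rN+\rho^2\Big).$$

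For comparison, the mean square error of the Kalman filter itself in this norm is $n$. In the rest of this section, constants $C$ are bounded by fixed powers of $2\kappa\tau$.

**4.3. The whole run as one equation.** We change coordinates at time $t$ by $x\mapsto\bar Q_t^{1/2}x$ and keep the symbols for the transformed objects. The limit precision becomes $I$, the model becomes $L_t=L_{\bar Q_t}\ni I$ with projection $\Pi_t$, and
$$P_t=(I+J_t)^{-1},\qquad\Phi_{t+1,t}=M_tP_t,\qquad\|\bar\Sigma_t-I\|\le\eta.$$
In version SM, let $\Lambda_t$ be the original $\bar Q_t$ divided by its norm. In version ML, let $\Lambda_t=I$. Then $\kappa^{-1}I\preceq\Lambda_t\preceq I$. All draws for member $i$ are fixed linear images of one standard Gaussian vector $\xi_i$. Put $\Xi=[\xi_1,\dots,\xi_N]$.

For a sequence $E=(E_t)$ with $E_t\in L_t^{\mathbb C}$, run the ensemble with $I+E_t$ in place of $\hat Q_t$. Define
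$$V_{t1}=Z_t,\qquad V_{t2}=Z_t-Z_t^a,\qquad V_{t3}=\begin{cases}\Lambda_t(I+E_t)Z_t&\text{(SM)},\\Z_t&\text{(ML)}.\end{cases}$$
A bar denotes the value at $E=0$. Equation (10) reads $Z_t^a=P_t(V_{t1}+u_t+E_tV_{t2})$, so
$$\begin{aligned}V_{t1}-\bar V_{t1}&=\textstyle\sum_{s<t}\Phi_{t,s}E_sV_{s2},\\V_{t2}-\bar V_{t2}&=(I-P_t)(V_{t1}-\bar V_{t1})-P_tE_tV_{t2},\\V_{t3}-\bar V_{t3}&=\Lambda_t(V_{t1}-\bar V_{t1})+\Lambda_tE_tV_{t1},\end{aligned} \tag{12}$$
where the last term is absent in version ML.

We use indices $a=(t,j)$, put $E_a=E_t$, and take the seminorms (5) of $V_a$ with respect to $L_t$. For block matrices, let $\|\Theta\|_\infty=\max_a\sum_b\|\Theta_{ab}\|$. With $E$ viewed as block diagonal, (12) is $V=\bar V+\bar\Theta EV$. Here $\bar\Theta$ is real and deterministic, and $\|\bar\Theta\|_\infty\le\tau$.

We have $\bar V_a=\bar U_a\Xi$ with real $\bar U_a$. The columns of $\bar V_{t1},\bar V_{t2},\bar V_{t3}$ have covariances $\bar\Sigma_t$, $(I-P_t)\bar\Sigma_t(I-P_t)+P_tJ_tP_t$ and $\Lambda_t\bar\Sigma_t\Lambda_t$. Hence $\|\bar U_a\|\le2$. If $\max\|E_t\|\le1/(2\tau)$, then
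$$V_a=U_a\Xi,\qquad U=(I-\bar\Theta E)^{-1}\bar U,\qquad\Theta:=(I-\bar\Theta E)^{-1}\bar\Theta, \tag{13}$$
with $\|U_a\|\le4$ and $\|\Theta\|_\infty\le2\tau$. The derivative of $U$ in a direction $E'$ is $\Theta E'U$.

Let $h_t(E_t)=\Lambda_t$ in version SM and $h_t(E_t)=(I+E_t)^{-1}$ in version ML. For complex symmetric $W$, put
$$F_t(E,W)=\Pi_t\big(U_{t3}WU_{t1}^\top-h_t(E_t)\big). \tag{14}$$
The estimating equations at all times are together equivalent to $F(E,\Xi w\Xi^\top)=0$.

Let $F'$ be the derivative of $F$ in $E$. Its block $(t,s)$ is the sum of the operators
$$E'\mapsto\Pi_t\big(\Theta_{ab}E'\,U_bWU_{a'}^\top\big) \tag{15}$$
over $(a,a')\in\{(t1,t3),(t3,t1)\}$ and $b\in\{s1,s2,s3\}$, minus $\Pi_th_t'(E_t)$ if $s=t$. The norms of these blocks are taken with respect to the Frobenius norm.

The errors $m_t-X_t$ follow the same recursion as the anomalies, driven by a standard Gaussian vector $\xi_0$ independent of $\Xi$. So if the state estimate uses real matrices $I+E_t$, its analysis differs from that of the limit filter by
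$$\delta_t=P_t\sum_{s\le t}\Phi_{t,s}E_sU_{s2}(E)\,\xi_0. \tag{16}$$

The next lemma uses the classical fact that an error in the optimal gain has no first-order effect on the error covariance.

**Lemma 4.3.** *We have $F(0,I)=0$, and $\bar F'=F'(0,I)$ satisfies $\|(\bar F')^{-1}\|_\infty\le4\kappa$.*

*Proof.* The first claim is the definition of $\bar Q_t$. The diagonal blocks of $\bar F'$ are identities in version ML. In version SM, they are $E'\mapsto\Pi_t(\Lambda_tE'\bar\Sigma_t)$, and
$$\operatorname{tr}(E'^*\Lambda_tE'\bar\Sigma_t)\ge\|E'\|_F^2/(2\kappa).$$
Thus their inverses have norm at most $2\kappa$. For $s<t$, only $b=s2$ contributes to (15). Since $\bar V_{s2}=(I-P_s)\bar V_{s1}-P_su_s$ and $P_sJ_s=I-P_s$,
$$\bar U_{s2}\bar U_{t1}^\top=(I-P_s)(\bar\Sigma_s-I)\Phi_{t,s}^\top.$$
Also $\bar U_{t3}=\Lambda_t\bar U_{t1}$, and the blocks with $s>t$ vanish. The off-diagonal part therefore has norm at most $2\eta\tau^2=1/(4\kappa)$. A Neumann series completes the proof. ∎

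**4.4. Taylor coefficients.** Let $\varepsilon\le1$ be a small constant, chosen below, and put
$$p=\varepsilon^2N/d,\qquad K=\lfloor p/4\rfloor-1,\qquad W(z)=(1-z)I+z\,\Xi w\Xi^\top.$$
By taking the constant in the theorem large, we may assume that $p$ exceeds any prescribed constant multiple of $\log(2nT)$.

By Lemma 4.3 and the holomorphic implicit function theorem, $F(E,W)=0$ has a local solution near $(0,I)$. Substituting $W(z)$ gives a power series $E(z)=\sum_{k\ge1}z^kE^{(k)}$. Here $E^{(k)}$ is a homogeneous polynomial of degree $k$ in $\sum w_i(\xi_i\xi_i^\top-I)$. By Lemma 2.4, $\mathbb EE^{(k)}=0$ for $k\le K$.

Substituting $E(z)$ into (13) and (15) gives series for $U,\Theta,V$ and $F'$. Their coefficients are polynomials in $\Xi$. Those of $V$ are odd in $\Xi$, so they have mean zero. In this subsection, all series are truncated after $z^K$, and $\nabla$ is the derivative in $\Xi$.

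For a series $f$, a number $\lambda\ge0$ and $j\in\{-1,0,1,2\}$, define
$$[f]_j=\sum_{k=0}^K\lambda^k\,\big\|\,\|f^{(k)}\|\,\big\|_{p/(2k+j)}.$$
Here $p/0=\infty$, and $j=-1$ is used only when $f^{(0)}=0$. All exponents are at least two. The inner norm is the operator norm unless a superscript c or r indicates a seminorm from (5). For block matrices, $[\Theta]_0=\max_a\sum_b[\Theta_{ab}]_0$. For any bilinear product of norm at most one, Hölder's inequality gives
$$[fg]_{i+j}\le[f]_i[g]_j,\qquad[zf]_{j-2}\le\lambda[f]_j,\qquad[f]_{j+1}\le[f]_j. \tag{17}$$
No independence is needed in (17), and maxima over time are taken outside the expectations.

**Lemma 4.4.** *For a sufficiently small $\varepsilon$, with $1/\varepsilon$ bounded by a fixed power of $2\kappa\tau$, and for $\lambda=15$,*
$$[E_t]_0\le C\varepsilon,\qquad[V_a-\bar V_a]_1^{\rm c}\le C\varepsilon,\qquad[\nabla E_t]_{-1}\le C/\sqrt N \tag{18}$$
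*for all $t$ and $a$. The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Put $\alpha=\max_t[E_t]_0$ and $\theta(\lambda)=\alpha+\max_a[V_a-\bar V_a]_1^{\rm c}$. This is a continuous function of $\lambda$, and $\theta(0)=0$. Suppose that $\lambda\le15$ and $\theta(\lambda)\le\theta_0$, where $\theta_0\le1/(2\tau)$ is a small constant. Neumann series in (13), and Lemma 3.2(b), give
$$[U_a-\bar U_a]_0+[\Theta-\bar\Theta]_0\le C\alpha,\qquad[V_a]_1^{\rm c}\le C.$$

*Step 1: the derivative $F'$.* In (15),
$$U_bW(z)U_{a'}^\top=(1-z)U_bU_{a'}^\top+zV_bwV_{a'}^\top.$$
By (6), the two resulting operators, without the factors $1-z$ and $z$, have norms at most
$$\|\Theta_{ab}\|\,\|U_b\|\,\|U_{a'}\|\qquad\text{and}\qquad4\|\Theta_{ab}\|\,|V_b|_{\rm c}|V_{a'}|_{\rm c}. \tag{19}$$
Replace $\Theta,U,V$ and $h_t'$ by their values at $E=0$, one factor at a time. By (17) and (19), this changes $F'$ by at most $C\theta_0$ in $[\cdot]_0$. The result differs from $\bar F'$ by $z$ times the block operator $\mathcal R$ formed from the maps
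$$E'\mapsto\Pi_t\big(\bar\Theta_{ab}E'\bar U_b(\Xi w\Xi^\top-I)\bar U_{a'}^\top\big).$$
Lemma 3.2(c) gives
$$\Big\|\sum_s\|\mathcal R_{ts}\|\Big\|_p\le C\varepsilon. \tag{20}$$
Thus $[F'-\bar F']_0\le C(\theta_0+\varepsilon)$, which is at most $1/(8\kappa)$ for small $\theta_0$ and $\varepsilon$. By Lemma 4.3, $[(F')^{-1}]_0\le8\kappa$.

*Step 2: the precision error.* Differentiate $F(E(z),W(z))=0$ in a direction $\Xi'$:
$$\big(F'\,\nabla E[\Xi']\big)_t=-z\,\Pi_t\big(U_{t3}\Xi'wV_{t1}^\top+U_{t1}\Xi'wV_{t3}^\top\big).$$
By (6) and (17), the right side, as an operator on $\Xi'$, is at most $C/\sqrt N$ in $[\cdot]_{-1}$. Hence $[\nabla E_t]_{-1}\le C/\sqrt N$. Apply (8) to each centered coefficient $E_t^{(k)}$, with $q=p/(2k)$. Lemma 3.2(a) gives
$$\alpha\le C\sqrt{dp}\,\max_t[\nabla E_t]_{-1}\le C\varepsilon.$$

*Step 3: the row seminorm of the ensemble.* We have
$$\nabla V_a[\Xi']=U_a\Xi'+\sum_b\Theta_{ab}\,\nabla E_b[\Xi']\,V_b. \tag{21}$$
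By (6), (17) and Step 2, $[\nabla V_a]_0\le C$. Apply (8) in the space of $n\times N$ matrices to each $V_a^{(k)}$, with $q=p/(2k+1)$. Lemma 3.2(b) then gives $[V_a]_1^{\rm r}\le C$.

*Step 4: the column seminorm.* Here boundedness is not enough, so we apply (7) directly to $V_a^{(k)}$, $k\ge1$, and use the form of (21). Given $\Xi$, the $L^p$ norm of $|U_a^{(k)}\Xi'|_{\rm c}$ is at most $C\|U_a^{(k)}\|$, by Lemma 3.2(b). Each remaining term has the form
$$\Theta_{ab}^{(k_1)}\,\nabla E_b^{(k_2)}[\Xi']\,V_b^{(k_3)},\qquad k_1+k_2+k_3=k.$$
Given $\Xi$, the real and imaginary parts of the middle factor are Gaussian elements of the model space, with covariance at most $\|\nabla E_b^{(k_2)}\|^2I$. By Lemma 3.2(a), the conditional $L^p$ norm of the column seminorm of this term is at most
$$C\sqrt{dp}\;\|\Theta_{ab}^{(k_1)}\|\,\|\nabla E_b^{(k_2)}\|\,\big(|V_b^{(k_3)}|_{\rm c}+|V_b^{(k_3)}|_{\rm r}\big).$$
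Take norms in $\Xi$ and sum, using (17) and Steps 2 and 3. This yields
$$[V_a-\bar V_a]_1^{\rm c}\le C\alpha+C\sqrt{dp/N}\le C\varepsilon.$$

We have shown that $\theta(\lambda)\le\theta_0$ implies $\theta(\lambda)\le C\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon\le\theta_0/2$. By continuity, $\theta$ never reaches $\theta_0$ on $[0,15]$, and (18) follows. ∎

**4.5. Proofs of the main results.**

*Proof of Theorem 4.2.* Let $\mathcal G$ be the event on which, for all $t$, $a$ and $k\le K$,
$$\|E_t^{(k)}\|\le e^{2k}\big\|\,\|E_t^{(k)}\|\,\big\|_{p/(2k)},\qquad|V_a^{(k)}|_{\rm c}\le e^{2k+1}\big\|\,|V_a^{(k)}|_{\rm c}\big\|_{p/(2k+1)},$$
and each sum in (20) is at most $e$ times its $L^p$ norm. By Markov's inequality, each of these at most $pT$ conditions fails with probability at most $e^{-p}$. Hence $\mathbb P(\mathcal G)\ge1-e^{-p/2}$. Since $2e^2<15$, on $\mathcal G$ we have
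$$\sum_{k=1}^K2^k\big(\|E_t^{(k)}\|+|V_a^{(k)}|_{\rm c}\big)\le C\varepsilon,\qquad|\bar V_a|_{\rm c}\le C,\qquad\|\mathcal R\|_\infty\le C\varepsilon. \tag{22}$$
We now work on $\mathcal G$, with $\varepsilon$ chosen smaller if necessary.

*An approximate solution.* Let $E^\circ(z)=\sum_{k=1}^Kz^kE^{(k)}$. For $|z|\le2$, we have $\|E_t^\circ(z)\|\le1/(4\tau)$. Since $I\in L_t$, (6) gives $\|\bar V_a\|_F\le C\sqrt{nN}$. By (13), the same bound holds for $V_a(E)$ whenever $\max\|E_t\|\le1/(2\tau)$. Consider the functions
$$F_t(E^\circ(z),W(z)),\qquad V_a(E^\circ(z))-\sum_{k=0}^Kz^kV_a^{(k)}.$$
They are holomorphic on $|z|\le2$ and are $O(z^{K+1})$ at zero. They are bounded by $Cn$, in $\|\cdot\|_F$ and in $|\cdot|_{\rm c}$ respectively. By the Schwarz lemma, both are at most $Cn2^{-K}$ at $z=1$. Since $d\le n$, we have $N\le np/\varepsilon^2$. For $p$ as large as assumed, any quantity $Cn2^{-K}$ below is therefore at most $\min\big(\varepsilon/(2\sqrt n),N^{-1/2}\big)$.

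*An exact solution.* Consider the ball $\max_t\|E_t-E_t^\circ(1)\|_F\le\varepsilon/\sqrt n$. On it, $\|E_t\|\le C\varepsilon$. The derivative $\Theta E'V$ shows that $V_a$ varies over the ball by at most $C\varepsilon\sqrt N$ in the Frobenius norm. Together with (22), this gives $|V_a(E)-\bar V_a|_{\rm c}\le C\varepsilon$. By (19) and (22),
$$\|F'(E,W(1))-\bar F'\|_\infty\le C\varepsilon\le1/(8\kappa)$$
throughout the ball. Hence $E\mapsto E-(\bar F')^{-1}F(E,W(1))$ has Lipschitz constant at most $1/2$ there, and it moves the centre by at most $Cn2^{-K}$. It has a fixed point $\hat E$ with
$$\|\hat E_t-E_t^\circ(1)\|_F\le Cn2^{-K}\le N^{-1/2},\qquad\|\hat E_t\|<1/(2\tau). \tag{23}$$

We claim that $\hat Q_t=I+\hat E_t$. If this holds before time $t$, the forecast ensemble is $V_{t1}(\hat E)$, so $I+\hat E_t$ solves the estimating equation. In version ML, it satisfies the inequalities in (3) and is unique by Lemma 2.2. In version SM, the operator of the linear system is a diagonal block of the invertible block triangular operator $F'(\hat E,W(1))$, so it is invertible. The systems (10) are nonsingular because $\|\hat E_t\|<1$. This proves the claim, and $\mathcal E_t=\operatorname{Re}\hat E_t$.

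*Part (a).* By (8) with $q=2$ and by (18),
$$\|\nu(\operatorname{Re}E_t^\circ(1))\|_2\le C\|\nu(G_t)\|_2/\sqrt N.$$
Jensen's inequality gives $\nu(B)\le\|B\|_F\|\nu(G_t)\|_2$ for $B\in L_t$. This bounds the remainder in (23).

*Part (b).* We may assume $u\le p/2$. Put $q_k=\max(1,u/k)$, so that $q_k\le p/(2k)$. Gaussian concentration gives $\|\,\|G_t\|\,\|_{q_k}\le\omega+C\sqrt u$. By (8) and Markov's inequality,
$$\|E_t^{(k)}\|\le Ce^{2k}(\omega+\sqrt u)\,\big\|\,\|\nabla E_t^{(k)}\|\,\big\|_{p/(2k-1)}$$
except with probability $e^{-2kq_k}\le e^{-k-u}$. Take a union bound over $k$ and $t$, sum over $k$, and use (18) and (23).

*Part (c).* Let $O$ be a real matrix with $n$ rows. Use (16) with $E_s=\mathcal E_s$, integrate over $\xi_0$, and apply part (a):
$$\big\|1_{\mathcal G}\,|O^\top P_t^{-1/2}\delta_t|\,\big\|_2\le\frac C{\sqrt N}\sum_{s\le t}\big\|\,\|G_s\Phi_{t,s}^\top P_t^{1/2}O\|_F\big\|_2.$$
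For any fixed $B$, we have $\mathbb E\|G_sB\|_F^2\le\min(r\|B\|^2,\Delta\|B\|_F^2)$. Take $O=I$ for the first inequality in (c), and a unit vector for the second. ∎

*Proof of Corollary 1.* Use the coordinates in which $Q_t=I$, and put $\tau=2/\gamma$. Formulas (12), (13) and (16) apply with the Kalman filter as the reference, because it is the limit filter for the model of all symmetric matrices. We show by induction that the limit filter for $L$ has $\bar Q_t=I+E_t$ with $\|E_t\|_F\le7\kappa\rho$.

Suppose this holds before time $t$. The difference of the two forecasts is a function of past data, so it is orthogonal to the Kalman forecast error. Hence
$$\|\bar\Sigma_t-I\|_F\le\|U_{t1}(E)-U_{t1}(0)\|_F^2\le(28\kappa\tau\rho)^2\le\rho.$$
Choose $I+E_t^\circ\in L_{Q_t}$ with $\|E_t^\circ\|_F\le\rho$. At this point, the estimating equation has a residual of norm at most $3\rho$. On the ball of radius $6\kappa\rho$ around it in $L_{Q_t}$, the derivative is within $C\rho$ of $E'\mapsto\Pi_t(\Lambda_tE')$, whose inverse has norm at most $\kappa$. The contraction principle gives a real solution in this ball, unique as before. This completes the induction.

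The one-step error propagator of the limit filter is
$$M_tP_t\big(I+E_t(I+P_tE_t)^{-1}(I-P_t)\big),$$
which differs from the Kalman propagator by at most $14\kappa\rho$. By a Neumann series and a change of coordinates, Assumption 4.1 holds for small $\rho$, with $4\tau$ in place of $\tau$ and, in version SM, $2\kappa$ in place of $\kappa$. By Lemma 2.1, the degree changes by a bounded factor. Formula (16) bounds the root mean square distance of $\bar m_t^a$ from $\mu_t^a$, in the analysis precision norm, by $C\rho$. Combine this with Theorem 4.2(c). ∎

## 5. Limits of accuracy.

**5.1. Lower bounds.** Consider an analysis step in which the forecast distribution is known only through $N$ draws. This is the situation at $t=1$. It recurs at every step if $M_t=0$ and the unknown $\Psi_t$ can only be sampled.

**Theorem 5.1.** *Let $Q_0\in L$ be positive definite, $d=\max(1,\Delta(L,Q_0))$, and $N_*=N+d\log(2n)$. Let $Q=Q_0^{1/2}(I+\theta)Q_0^{1/2}$, where $\theta\in L_{Q_0}$ and $\|\theta\|\le1/2$. Suppose that $N$ independent draws from $\mathcal N(0,Q^{-1})$ are given.*

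*(a) For every seminorm $\nu$ and every estimator $\hat\theta$ with values in $L_{Q_0}$,*
$$\sup_\theta\mathbb E\,\nu(\hat\theta-\theta)\ge c\,\|\nu(G_{Q_0})\|_2/\sqrt{N_*}.$$

*(b) Let also $Y=X+e$ be given, where $X\sim\mathcal N(0,Q^{-1})$ and $e\sim\mathcal N(0,Q_0^{-1})$ are independent of each other and of the draws. For every estimator $m$ of $\mu^a=\mathbb E(X\mid Y)$,*
$$\sup_\theta\mathbb E\,(m-\mu^a)^\top(Q+Q_0)(m-\mu^a)\ge c\,r/N_*.$$

The proof is in Appendix B. In the range of Theorem 4.2, $N_*\le2N$. So for fixed $\kappa$ and $\tau$, part (a) and the first bound in part (c) of that theorem have the optimal order for every $L$. The exceptional event does not affect this comparison. One can use $Q_0$ whenever the estimate is undefined or does not lie between $Q_0/4$ and $9Q_0/4$, and the event then contributes a negligible amount.

Since $\mathbb E\|G_{Q_0}\|^2\ge\Delta(L,Q_0)$, a relative operator norm error $\epsilon$ also requires $N_*\ge c\Delta(L,Q_0)/\epsilon^2$.

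**5.2. Gaussian resampling.** The filter SMEF-GR [22, Algorithm 1] applies (2) to the ordinary centered sample covariance. It then draws a new analysis ensemble with covariance $(\hat Q_t+J_t)^{-1}$. The cancellation in Lemma 4.3 is lost, and the consistency proved in [22] need not be uniform in time.

**Theorem 5.2.** *There is a time-invariant system with $n=4$, $r=2$, $Q_t=Q\in L$ and $\Psi=Q^{-1}/2$ that has the following property. For every sufficiently large $N$, there is $t\le3\log N$ such that SMEF-GR satisfies*
$$\mathbb P\big(\|Q^{-1/2}\hat Q_tQ^{-1/2}-I\|\ge c\big)\ge1/2.$$

*Proof.* Let $Q=\operatorname{diag}(100,100,1,1)$ and $a=(1,-1,10,-10)^\top$. Let $O$ be the permutation that exchanges coordinates $1\leftrightarrow3$ and $2\leftrightarrow4$. Take
$$L=\operatorname{span}\{Q,\,Q\operatorname{diag}(a)\},\quad M=Q^{-1/2}OQ^{1/2},\quad H=I,\quad R=\Sigma_1=2\Psi=Q^{-1}.$$
Then $Q_t=Q$ for all $t$.

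Write $Q^{-1/2}\hat Q_tQ^{-1/2}=\operatorname{diag}(\mathbf 1+e_t)$, with $e_t\in\operatorname{span}\{\mathbf 1,a\}$ and $e_0=0$. In these coordinates, the vector of sample variances at time $t$ is
$$(\mathbf 1+\zeta_t)\circ\big(O(2\cdot\mathbf 1+e_{t-1})^{-1}+\tfrac12\mathbf 1\big),$$
where the product $\circ$ and the inverse are entrywise. The entries of the vectors $\mathbf 1+\zeta_t$ are independent copies of $\chi^2_{N-1}/N$.

Let $\mathcal P$ be the projection onto $\operatorname{span}\{\mathbf 1,a\}$ that is orthogonal for $\langle x,y\rangle=x^\top Qy$. Linearizing (2) gives, near zero,
$$e_t=\tfrac14\mathcal POe_{t-1}-\mathcal P\zeta_t+\varrho_t,\qquad|\varrho_t|\le C(|e_{t-1}|^2+|\zeta_t|^2).$$
We have $\langle\mathbf 1,a\rangle=\langle\mathbf 1,Oa\rangle=0$, $\langle a,a\rangle=400$ and $\langle a,Oa\rangle=2020$. So $\mathbf 1$ and $a$ are eigenvectors of $\frac14\mathcal PO$, with eigenvalues $1/4$ and $\lambda=101/80>1$.

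Put $\ell(x)=\langle a,x\rangle/400$. The variable $D_N=-\sqrt N\sum_{s\ge1}\lambda^{-s}\ell(\zeta_s)$ converges in law to a nondegenerate normal variable. The second moment of $\sup_s\lambda^{-s/2}\sqrt N|\zeta_s|$ is bounded. Hence there is $b$ such that, for large $N$, with probability at least $1/2$,
$$|D_N|\ge1/b\qquad\text{and}\qquad|\zeta_s|\le b\lambda^{s/2}/\sqrt N\quad\text{for all }s.$$

Let $h_t=\lambda^t/\sqrt N$. On this event, induction gives $|e_t|\le Ch_t$ as long as $h_t$ is below a small constant $h$, because $\sum_{s\le t}\lambda^{t-s}h_s^2\le Ch_t^2$. It follows that
$$|\ell(e_t)-h_tD_N|\le Ch_t(\lambda^{-t/2}+h_t).$$
Choose $h$ small enough, and take the last $t$ with $h_t\le h$. Then $t\le3\log N$, and $|\ell(e_t)|\ge h/(2b\lambda)$ for large $N$. ∎

On the same system, Algorithm 1 stays accurate for a time exponential in $N$. The extended filter [22, Algorithm 3], with exact covariance propagation, follows the same recursion with $\zeta_t=0$. The Kalman solution is therefore an unstable equilibrium of that filter as well.

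## 6. Discussion and conclusion.

For linear Gaussian systems under Assumption 4.1, the degree (1) tells how large an ensemble suffices, and the number of design matrices determines the excess error. In version SM, Lemma 2.1 allows the degree to be bounded from the design matrices and $\kappa$ before any model run. For general design matrices, the result fails if either the weights or the perturbed observations are replaced by the choices in Proposition 2.3 and Theorem 5.2.

Several questions remain open. The forecast step does not preserve a linear model in general, so the assumption of a nearly correct model is a real restriction. We have not shown that the logarithmic factor in the ensemble size is necessary for every model, and we have not optimized the powers of $\kappa$ and $\tau$. Without model noise, the general bound $\tau\le T$ gives an ensemble size polynomial in $T$. Version ML is nonlinear, and we do not analyze its computational cost. Nonlinear dynamics are not covered, and the weighted filter has not been tested numerically.

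## Appendix A. Proof of Lemma 3.2.

Let $\Gamma=\sum_lg_l\Gamma_l$ be a Gaussian matrix with at most $2n^2$ columns, such that $\|\sum\Gamma_l^*\Gamma_l\|\le1$ and $\|\sum\Gamma_l\Gamma_l^*\|\le d$. We first show, by the argument of Buchholz [3], that
$$\|\mathbb E(\Gamma^*\Gamma)^j\|\le(2j-1)!!\;d^{\,j-1}. \tag{24}$$
Wick's formula gives one term for each pairing of the $2j$ factors. Read a term from right to left, with one auxiliary tensor factor for each open pair. Write $\Gamma_l^\#$ for $\Gamma_l$ or $\Gamma_l^*$, according to the position. A factor that opens a pair acts by $x\mapsto\sum_l\Gamma_l^\#x\otimes e_l$, and one that closes a pair acts by $x\otimes e_l\mapsto\Gamma_l^\#x$. Each of these maps has norm $\|\sum\Gamma_l^*\Gamma_l\|^{1/2}$ or $\|\sum\Gamma_l\Gamma_l^*\|^{1/2}$. The two outermost maps have the former norm. This proves (24).

Take the trace in (24), with $d=1$ and $j=\lceil p/2\rceil$, and rescale. For every Gaussian matrix with at most $2n^2$ columns, this gives the noncommutative Khintchine inequality
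$$\big\|\,\|\Gamma\|\,\big\|_p\le C\sqrt p\,\max\big(\|\mathbb E\Gamma^*\Gamma\|,\|\mathbb E\Gamma\Gamma^*\|\big)^{1/2}. \tag{25}$$

Next, let $\Gamma^{(i)}$ be independent copies of a real $\Gamma$ as in (24), and let $|c_i|\le1/N$ be real. Let $X_i=\pm c_i\Gamma^{(i)\top}\Gamma^{(i)}$, with independent random signs. By (24),
$$\mathbb EX_i^j\preceq\frac{j!}2R^{j-2}\frac{\sigma^2}NI\quad(j\ge2),\qquad R=\frac{2d}N,\quad\sigma^2=\frac{4d}N.$$
For independent centered symmetric $q\times q$ matrices with these moment bounds, the matrix Bernstein inequality [21, Theorem 6.2] gives
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2q\exp\Big(-\frac{x^2}{2(\sigma^2+Rx)}\Big).$$
Since $p\ge\log(2q)$ and $N\ge dp$, integration and symmetrization yield
$$\Big\|\,\Big\|\sum_ic_i\big(\Gamma^{(i)\top}\Gamma^{(i)}-\mathbb E\Gamma^\top\Gamma\big)\Big\|\,\Big\|_p\le C\sqrt{dp/N}. \tag{26}$$
Taking real and imaginary parts extends (26) to $c_i=w_i$.

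*Part (a).* The first claim is (25) for $G$. For the second, define $\Gamma_kA=A\Theta B_kV/\sqrt N$ on the complexification of $\mathcal L'$. Then $|\Theta GV|'_{\rm c}=\|\sum g_k\Gamma_k\|$. By (5),
$$\sum_k\|\Gamma_kA\|_F^2\le d\,\|\Theta\|^2|V|_{\rm r}^2\|A\|_F^2.$$
With an orthonormal basis $B'_l$ of $\mathcal L'$ and the Frobenius inner product,
$$\sum_k\|\Gamma_k^*X\|_F^2=\frac1N\sum_{l,k}|\langle B_kV,\Theta^*B_l'X\rangle|^2\le|V|_{\rm c}^2\sum_l\|\Theta^*B_l'X\|_F^2\le d\,\|\Theta\|^2|V|_{\rm c}^2\|X\|_F^2.$$
Apply (25).

*Part (b).* Let $D(x)=[B_1x,\dots,B_rx]$ and $x_i=U\xi_i$. Then $\mathbb ED(x_i)^\top D(x_i)\preceq I$ and $\mathbb ED(x_i)D(x_i)^\top\preceq dI$. Moreover,
$$|U\Xi|_{\rm c}^2=\Big\|\frac1N\sum_iD(x_i)^\top D(x_i)\Big\|,\qquad|U\Xi|_{\rm r}^2=\Big\|\frac1{Nd}\sum_iD(x_i)D(x_i)^\top\Big\|.$$
Apply (26) to $D(x_i)$ and to $D(x_i)^\top/\sqrt d$.

*Part (c).* Assume $\|\Theta\|=1$, and define $D'$ from $\mathcal L'$. The matrix of the operator is $\sum_iw_iD'(\tilde U\xi_i)^\top\Theta D(U\xi_i)$ minus its mean. This is twice an off-diagonal block of the sum in (26) for $\Gamma^{(i)}=[D'(\tilde U\xi_i),\ \Theta D(U\xi_i)]/\sqrt2$. ∎

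## Appendix B. Proof of Theorem 5.1.

We adapt the integration by parts behind the van Trees inequality [10]. Change coordinates so that $Q_0=I$, and write $G=G_I$. Additional draws can be ignored by an estimator, so we may replace $N$ by $\lceil CN_*\rceil$. Then $\mathbb E\|G\|\le\sqrt N/4$.

Give $\theta$ the prior density proportional to $e^{-N\|\theta\|_F^2/2}(1-2\|\theta\|)_+^2$ on $L$. Relative to the law of $G/\sqrt N$, its normalizing constant is at least $1/4$, by Jensen's inequality. The gradients of the log prior and of the log likelihood of the draws are
$$s_0=-N\theta-\frac{4\nabla\|\theta\|}{1-2\|\theta\|},\qquad s_1=\tfrac12\Pi(NQ^{-1}-VV^\top),\qquad V=Q^{-1/2}\Xi.$$
For every seminorm $\nu$, we have
$$\mathbb E\,\nu(s_0+s_1)^2\le CN\,\mathbb E\,\nu(G)^2. \tag{27}$$
For $s_0$, this holds because $\nabla\|\theta\|$ has Frobenius norm at most one and the prior cancels the squared denominator. For $s_1$, use (8), the bound $\|\nabla s_1\|\le\sqrt{2N}|V|_{\rm c}$, and Lemma 3.2(b).

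*Part (a).* For $h>0$, let $f(x)=\int_0^h\mathbb E\,\nu(x+\sqrt{2v}\,G)\,dv$. This is a $C^2$ function, and $|\langle\nabla f(x),y\rangle|\le h\nu(y)$. By the heat equation and the symmetry of $G$,
$$\operatorname{div}\nabla f(x)=\mathbb E\,\nu(x+\sqrt{2h}\,G)-\nu(x)\ge\sqrt{2h}\,\mathbb E\nu(G)-\nu(x).$$
Put $x=\theta-\hat\theta$ and integrate by parts in $\theta$ against the joint density. We obtain
$$\mathbb E\,\nu(\hat\theta-\theta)\ge\sqrt{2h}\,\mathbb E\nu(G)-h\,\mathbb E\nu(s_0+s_1).$$
The first and second moments of a Gaussian seminorm are equivalent: $\mathbb E\nu(G)\ge c\|\nu(G)\|_2$. Use (27), and take $h$ to be a small multiple of $1/N$.

*Part (b).* Put $P=(I+Q)^{-1}$, so that $\mu^a=PY$. The observation adds the score
$$s_2=\tfrac12\Pi\big(P(I+Q^{-1}-YY^\top)P\big).$$
Let $s=s_0+s_1+s_2\in L$. The derivative of $\mu^a$ in the direction $B_k$ is $-PB_kPY$, and $P(I+Q^{-1})=Q^{-1}$. We may assume that $m$ has finite risk. Integration by parts in each coordinate of $\theta$ gives
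$$\mathbb E\,(sY)^\top(\mu^a-m)=\sum_k\mathbb E\,Y^\top B_kPB_kPY=\sum_k\mathbb E\operatorname{tr}(B_kPB_kQ^{-1})\ge cr.$$

Given $\theta$, the vector $Y$ is independent of $s_0+s_1$ and has covariance at most $3I$. So (27) gives $\mathbb E|(s_0+s_1)Y|^2\le CNr$. Each coordinate of $s_2$ is a centered Gaussian quadratic form whose matrix has bounded Frobenius norm. Hence $\mathbb E\|s_2\|_F^4\le Cr^2$. By (25) and the Cauchy–Schwarz inequality,
$$\mathbb E|s_2Y|^2\le\mathbb E\|D(Y)\|^2\|s_2\|_F^2\le Crd\log(2n)\le CNr.$$
Another application of the Cauchy–Schwarz inequality gives $\mathbb E|m-\mu^a|^2\ge cr/N$. Since $Q+I\succeq I$, part (b) follows. ∎
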